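# Saddle points in policy optimization cannot be parameterized away

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods that escape saddle points rest on the hope that second-order stationary policies (SOSPs) are near-optimal when first-order stationary policies (FOSPs) are not. Saddle points depend on the parameterization, so one might instead hope to remove them by redesigning the policy class. We prove that this can cost almost as much as a lookup table. We give a family of two-action MDPs with $S$ states on which $\mathcal O(\log S\log\log S)$ parameters make every approximate SOSP near-optimal. On the same family, guaranteeing even a small constant return at every FOSP takes $S^{1-o(1)}$ parameters, and $S$ parameters suffice. The lower bound holds for every continuous policy class and every continuous update rule. Moreover, a smooth class with $S^{o(1)}$ parameters, periodic or trained with weight decay, has either a poor SOSP or $S^{1-o(1)}$ poor strict saddles on some MDP of the family. The proofs use a Borsuk–Ulam argument for the symmetry group of a binary tree.

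**Keywords:** Reinforcement learning; Policy gradient; Second-order stationary point; Policy parameterization; Borsuk–Ulam theorem

## 1. Introduction

Policy-based reinforcement learning maximizes a non-convex expected return, and its theory has responded in two ways. The first is to find parameterizations under which every FOSP is globally near-optimal. This succeeds for tabular policies, for classes closed under policy improvement, and for several combinatorial problems [2–4].

The second is to accept poor FOSPs and escape from them. Wang, Wang and Zheng [1] proposed SCR-PG, which takes gradient steps and calls a cubic-regularized subroutine only near a FOSP. They explain its empirical advantage by suggesting that SOSPs may be near-global solutions while FOSPs may be bad saddles. Their sample bound $\widetilde{\mathcal O}(\epsilon^{-3.5})$ has since been improved to $\widetilde{\mathcal O}(\epsilon^{-3})$ [5,6].

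These rates do not tell us whether the second response is ever needed. A saddle point belongs to a parameterization, and the designer chooses the parameterization. For example, the saddles of a low-rank factorization disappear after lifting to the full matrix, which at most squares the number of parameters. This raises the following question.

*If a small policy class makes all SOSPs near-optimal on a family of MDPs, does some moderately larger class make all FOSPs near-optimal?*

We show that the answer is no. The required size can grow from nearly logarithmic to nearly linear in the number of states.

### 1.1. Main contributions

**An Exponential Separation.** We study MDPs in which the agent builds a word, and every suboptimal word can be improved by changing one letter. A class with $\mathcal O(\log S\log\log S)$ parameters has only near-optimal approximate SOSPs (Theorem 1). Below a threshold of $S^{1-o(1)}$ parameters, every continuous update rule on every class has a fixed point with almost zero return on some MDP of the family (Theorem 2). The exponent is optimal.

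**The Number of Saddles.** Avoiding poor SOSPs with $d$ parameters forces $S^{1-o(1)}/(d+1)^3-1$ poor strict saddles (Theorem 3).

**The Number of Second-Order Calls.** The design goal of [1] is to call the second-order subroutine rarely. In an exact-derivative model of such methods, polynomial resources require $\Omega(H/\log H)$ calls at horizon $H$, under every parameterization (Corollary 3).

### 1.2. Related work

**Benign Landscapes.** Bhandari and Russo [3] give conditions under which FOSPs are optimal, and an example of a class for which they are not. Levin, Kileel and Boumal [7] characterize when a given parameterization maps first- or second-order stationary points to stationary points of the underlying problem. The closest question to ours is that of Caramanis et al. [4], who ask how many parameters suffice for a policy gradient landscape without poor stationary points. They give polynomial upper bounds for costs that are bilinear in low-dimensional features. We know of no earlier superpolynomial separation between the two orders of stationarity that holds against all parameterizations.

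**Topological Lower Bounds.** Chornomaz, Moran and Waknine [8] use a Borsuk–Ulam theorem to prove exponential dimension lower bounds for reductions from classification to *convex* optimization. Theorem 2 requires neither a convex objective nor a gradient update. Our proof borrows three further ideas:

- Antipodal instances obstruct continuous low-dimensional encodings [9].
- A point cannot be chosen continuously from a moving unordered set, as in root finding [10,11].
- Binary-tree symmetry forces equipartitions [12,13].

**Escaping Saddles.** Randomly initialized gradient methods avoid strict saddles almost surely [14], but can take exponential time [15]. Reddi et al. [16] alternate first- and second-order subroutines to save Hessian computations. These works take the objective as given, whereas we allow it to be redesigned.

### 1.3. Notation

The Euclidean norm is $\|\cdot\|$, and $[t]_+=\max\{t,0\}$. The unit sphere of $\mathbb R^{r+1}$ is $\mathbb S^r$, and we regard $\mathbb S^1$ as a subset of $\mathbb C$. For $\omega\in\mathbb C$, put $|\omega|_\infty=\max\{|\mathrm{Re}\,\omega|,|\mathrm{Im}\,\omega|\}$. Projection onto a compact convex set $\Theta$ is written $\Pi_\Theta$.

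## 2. Preliminaries

**Markov Decision Process.** An episode has $H$ steps, and the return of a policy $\pi$ is $J(\pi)=\mathbb E\sum_{t=0}^{H-1}\gamma^tr(s_t,a_t)$. We take $\gamma=1-1/H$. Our states record the time, so a *payment* $c$ at step $t$ can be implemented by the reward $\gamma^{-t}c$, where $\gamma^{-t}\le e$. The return is then the expected sum of payments.

**Policy Classes.** A class $\theta\mapsto\pi_\theta$ is chosen for a whole family of MDPs, without knowing which member it will face. Policies may be randomized and history-dependent. We call a class continuous, or $C^r$, if its trajectory probabilities are continuous, or $C^r$, in $\theta$. We write $J(\theta)=J(\pi_\theta)$.

**Stationary Points.** A point is a $\zeta$-SOSP of $J$ if
$$\|\nabla J(\theta)\|\le\zeta,\qquad \lambda_{\max}(\nabla^2J(\theta))\le\zeta .$$
An exact SOSP has $\zeta=0$. A *strict saddle* has zero gradient and a positive Hessian eigenvalue. On a compact convex set $\Theta$, a FOSP is a solution of $\theta=\Pi_\Theta(\theta+\nabla J(\theta))$.

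## 3. Methodology

Fix $\delta\in(0,1/4]$, let $j=\lceil\log_2(4/\delta)\rceil$, and take integers $k\ge2$ and $\ell>j$. Set
$$q=2^k,\qquad n=(q-1)\ell,\qquad \kappa=\frac{\delta}{4\ell^2},\qquad \lambda=\frac{\delta\kappa}{4n},$$
$$b=k-\lceil\log_2k\rceil,\qquad D=\frac{\delta^2}{32}\,2^{b(\ell-j)}. \tag{1}$$
Then $b\ge1$, $(b+1)2^b\le q$ and $2^b\ge q/(2k)$. The number $D$ will be our lower bound on the number of parameters.

### 3.1. The family of MDPs

A *word* is an element of $\mathcal X=(\mathbb F_2^k)^\ell$, that is, a string of $\ell$ letters from an alphabet of size $q$. Let $\Delta_1,\dots,\Delta_n$ be the words with exactly one nonzero letter, and let $\Delta_0=0$.

An episode starts from the word $x=0$ and has $n$ rounds. In round $i$ the agent takes two successive actions $a_i,a_i'\in\{\pm1\}$. If $a_i=1$, then $x$ becomes $x+\Delta_i$. The second action earns the small payment $\lambda a_ia_i'$. The last step also pays $f(x)$, where $f:\mathcal X\to[0,1]$ is unknown.

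A state records the round, the word and, in mid-round, the action $a_i$. Hence $H=2n$ and $S=3nq^\ell$. We write $J_f$ for the return, and let $f$ range over the compact set
$$\mathcal F=\Big\{f:\mathcal X\to[0,1]\ :\ \max_{0\le i\le n}f(x+\Delta_i)\ge f(x)+\kappa\,(1-f(x))\ \text{ for all }x\Big\}. \tag{2}$$
Thus some one-letter edit always closes a $\kappa$ fraction of the remaining gap. Every $f\in\mathcal F$ has maximum $1$, so the optimal return is $J^*=1+n\lambda$.

The function $f$ is observed only at the end of an episode. We can therefore identify a policy with a distribution on action sequences, the same for all $f$.

### 3.2. A small policy class

Let $\nu=\lambda/n$. For $\theta\in\mathbb R^n$, draw both actions of round $i$ independently from
$$\pi_\theta(a\mid s)=\tfrac12\big(1+a(1-\nu)\sin\theta_i\big). \tag{3}$$
Under this class, the small payments act as the classical convex penalty that pushes a relaxation towards the vertices of a cube.

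### 3.3. Hard rewards

Given an integer $1\le d\le D$, let $m$ be the least integer with $N:=2^m\ge32d/\delta^2$. Then $m\le b(\ell-j)$ and $2^jd\le\delta N/4$. We construct rewards with $N$ moving targets.

**Targets.** Consider the binary tree whose leaves are the strings $v\in\{\pm1\}^m$. Its $N-1$ inner nodes $u$ are the shorter strings. For $w=(w_u)\in(\mathbb S^1)^{N-1}$, define
$$p_v(w)=(v_1w_\emptyset,\ v_2w_{v_1},\ \dots,\ v_mw_{v_1\cdots v_{m-1}})\in(\mathbb S^1)^m .$$
Two targets agree before the first coordinate at which their leaves differ, and they are antipodal in that coordinate.

**Tags.** For $h=1,\dots,j$, let $d_h=2^{h-1}d$ and $y^h=(y^h_0,\dots,y^h_{d_h})\in\mathbb S^{d_h}$. Define
$$\iota_v=\sum_{i=1}^m3^{-i}p_{v,i},\qquad \omega_{v,h}=\sum_{i=0}^{d_h}y^h_i\,\iota_v^{\,i}\in\mathbb C .$$
Write $y=(y^1,\dots,y^j)$. For $\sigma\in\{\pm1\}^j$, put $\sigma y=(\sigma_1y^1,\dots,\sigma_jy^j)$.

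**Head Costs.** Each leaf assigns a cost in $[0,1]$ to every letter in every position. The first $\ell-j$ positions form the *head*. Pad $p_v$ with ones to length $b(\ell-j)$, and give each head position its own block $p\in(\mathbb S^1)^b$. Label $(b+1)2^b$ letters by the pairs $(r,s)\in\{0,\dots,b\}\times\{\pm1\}^b$. The letter labelled $(r,s)$ has score
$$\min_{1\le i\le b}\Big[s_i\,\mathrm{Im}\big(e^{-\mathrm i\pi r/(b+1)}p_i\big)\Big]_+ ,$$
and unlabelled letters have score zero. For each $i$, the imaginary part vanishes for at most one $r$. There are $b+1$ values of $r$, so some letter has positive score. The cost of a letter is one minus the ratio of its score to the largest score.

**Tail Costs.** In position $\ell-j+h$, label four letters by $\alpha\in\{1,\mathrm i,-1,-\mathrm i\}$. The letter labelled $\alpha$ costs
$$\min\Big\{1,\ \big(|\omega_{v,h}|_\infty-\mathrm{Re}(\bar\alpha\,\omega_{v,h})\big)/\eta\Big\},$$
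and other letters cost $1$. The constant $\eta>0$ is chosen in Lemma 1.

**Reward.** Let $C_v(x)$ be the total cost of the word $x$ for the leaf $v$, and $C^{\rm head}_v(x)$ the part contributed by the head. Define
$$f_{w,y}(x)=\phi\big(\min_vC_v(x)\big),\qquad \phi(t)=\Big(1-\frac\delta4\Big)[1-t]_++\frac\delta4\Big(1-\frac t\ell\Big). \tag{4}$$
The function $\chi_v(x)=[1-C_v^{\rm head}(x)]_+$ measures closeness to target $v$. It is determined by $p_v(w)$ and does not depend on $y$.

## 4. Theoretical analysis

We begin with the usual regularity condition for second-order policy methods [1,5].

**Assumption 1.** For all $s,a,\theta$, we have $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$, and this Hessian is $F$-Lipschitz in $\theta$.

**Theorem 1.** *The $n$-parameter class (3) satisfies Assumption 1 with $G=1/\nu$, $M=2/\nu^2$ and $F=6/\nu^3$. Let $\zeta=\lambda\nu^2/4$. For every $f\in\mathcal F$, every $\zeta$-SOSP of $J_f$ satisfies $J_f(\theta)\ge J^*-\delta$.*

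Under Assumption 1 and bounded rewards, the algorithm of [5] uses $\widetilde{\mathcal O}(\epsilon^{-3})$ trajectories. With high probability, its output has gradient norm $\mathcal O(\epsilon)$ and largest Hessian eigenvalue at most $\mathcal O(\sqrt{\rho\epsilon})$. Here the Hessian Lipschitz constant $\rho$ and the hidden factors in the sample bound are polynomial in $H,G,M,F$ and $1/(1-\gamma)$. Escaping saddles therefore solves every MDP in $\mathcal F$ to accuracy $\delta$ with $\mathrm{poly}(H,1/\delta)$ trajectories.

Our main result shows that no small class has a comparable first-order guarantee.

**Theorem 2.** *Let $d\le D$, let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex, and let $\{\pi_\theta\}_{\theta\in\Theta}$ be any continuous policy class. For every continuous update rule $U:\mathcal F\times\Theta\to\Theta$, there are $f\in\mathcal F$ and $\theta\in\Theta$ such that*
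$$U(f,\theta)=\theta\qquad\text{and}\qquad J_f(\theta)\le\delta .$$
*The same holds, with $\theta\in U(f,\theta)$, for set-valued rules with closed graph and nonempty convex values.*

**Remark 1.**

(i) Taking $U=\Pi_\Theta(\theta+\nabla J_f(\theta))$ gives a FOSP with return at most $\delta$ for every $C^1$ class.

(ii) The rule $U$ may use all of $f$. The theorem therefore covers smooth regularizers, continuous preconditioners, and exact maximization of any jointly continuous surrogate that is concave in the new parameter. Critic weights can be included in $\theta$.

(iii) The reward that defeats a $d$-parameter class is specified by only $\mathcal O(d/\delta^2)$ real numbers.

**Corollary 1.** *Fix $\delta$.*

1. *If $k=2$, then $n=H/2$ and $D=\Omega(2^{H/6})$.*
2. *If $k=\lfloor\log_2\log_2\ell\rfloor$ and $\ell\to\infty$, then $n=\mathcal O(\log S\log\log S)$, $1/\zeta=\mathrm{polylog}(S)$ and $D=S^{1-o(1)}$.*

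*In both cases, some class on a compact convex set with at most $S$ parameters has only optimal FOSPs.*

The obstruction also applies to unconstrained parameters, where it traps gradient ascent from any prescribed starting point.

**Corollary 2.** *Let $d\le D$. Consider a $C^1$ class on $\mathbb R^d$ such that $\nabla J_f$ is $L$-Lipschitz for all $f\in\mathcal F$. For every $\theta^0$ there is $f\in\mathcal F$ such that the iterates $\theta^{t+1}=\theta^t+\nabla J_f(\theta^t)/L$ satisfy $J_f(\theta^t)\le\delta$ for all $t$, while $\nabla J_f(\theta^t)\to0$.*

In particular, no inequality $J^*-J_f(\theta)\le C_f\|\nabla J_f(\theta)\|+\epsilon_{\rm bias}$ with $\epsilon_{\rm bias}<1-\delta$ can hold throughout $\mathcal F$, even along the iterates.

To count saddles, we need to prevent them from escaping to infinity.

**Assumption 2.** The class and a penalty $R\ge0$ are $C^2$ on $\mathbb R^d$. Either $R(\theta)\to\infty$ as $\|\theta\|\to\infty$, or both are $2\pi$-periodic in every coordinate. In the periodic case, $R=0$ is allowed and points are counted on the torus.

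This covers every smooth class with weight decay, as well as the class (3) without a penalty.

**Theorem 3.** *Suppose that Assumption 2 holds. Fix $\theta^0$, let $\Phi_f=J_f-R$, and call $\theta$ poor if $\Phi_f(\theta^0)\le\Phi_f(\theta)\le\delta$. Then, for some $f\in\mathcal F$, the objective $\Phi_f$ has either a poor exact SOSP or more than*
$$\frac{D}{2(d+1)^3}-1$$
*poor strict saddles.*

Finally, we model the decoupled design of [1] with exact derivatives. A *decoupled method* for a continuous class starts at a fixed $\theta^0\in\mathbb R^d$ and runs for at most $T$ iterations. Iteration $t$ applies one of the continuous maps
$$U_{t,0},\dots,U_{t,B}:\mathcal F\times\mathbb R^d\to\mathbb R^d,\qquad B\ge1 .$$
The map $U_{t,0}$ is the first-order step, and using any other map counts as a *call*. For example, a call may run the gradient-based cubic subsolver of [1] with one of $B$ fixed perturbations. The rules for selecting maps and stopping are arbitrary.

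**Corollary 3.** *If a decoupled method attains return greater than $\delta$ on every $f\in\mathcal F$ with at most $Q$ calls, then*
$$(BT+1)^{Q+1}>\frac{D}{2(d+1)} .$$
*For fixed $\delta$, $k=2$, and $d,B,T$ polynomial in $H$, this gives $Q=\Omega(H/\log H)$.*

**Remark 2.** These are worst-case results: the hard MDP depends on the class and the rule. They do not prevent a first-order method from escaping saddles through randomness, and Corollary 3 does not cover such methods.

## 5. Sketch of proofs

The proof of Theorem 2 forces two things at once. The symmetry of the targets makes the policy spread its mass evenly over them. The shortage of parameters makes the same point stationary under every sign change of the tags. A policy with both properties chooses the wrong tail at most targets for some choice of signs.

The first lemma collects the properties of the hard rewards.

**Lemma 1.** *There is $\eta>0$ such that the following hold for all $(w,y)$.*

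1. *The reward $f_{w,y}$ lies in $\mathcal F$, is continuous in $(w,y)$, and depends on $w$ only through the set of targets.*
2. *For every word $x$, we have $\sum_v\chi_v(x)\le1$.*
3. *There is a set $\mathcal E$ of at most $2^jd$ leaves such that, for every $x$,*
$$2^{-j}\sum_{\sigma\in\{\pm1\}^j}f_{w,\sigma y}(x)\le\frac\delta2+\sum_{v\in\mathcal E}\chi_v(x). \tag{5}$$

Our topological tool is the standard parity principle behind Borsuk–Ulam theorems (see, e.g., [17]).

**Lemma 2.** *Let a finite group $\Gamma$ act smoothly and freely on a compact manifold $Y$ with boundary, and linearly on a vector space $E$ with $\dim E=\dim Y$. Let $\Psi^t:Y\to E$, $t\in[0,1]$, be an equivariant homotopy with no zero on $\partial Y$. If $\Psi^0$ is smooth and its zeros are nondegenerate and form one orbit, then $\Psi^1$ has a zero.*

We apply it to the product of the tree symmetries and the sign changes.

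**Lemma 3.** *In the setting of Theorem 2, with $U$ single-valued, there are $w,y$ and $\theta\in\Theta$ such that*
$$U(f_{w,\sigma y},\theta)=\theta\ \text{ for all }\sigma,\qquad \mathbb E_{x\sim\pi_\theta}\chi_v(x)\le1/N\ \text{ for all }v,$$
*where $x$ is the final word of the episode.*

Lemmas 1 and 3 give Theorem 2. That theorem in turn rules out short lists of candidates that depend continuously on the MDP.

**Lemma 4.** *Fix a continuous class on $\mathbb R^d$ and finitely many pairs of continuous maps $z_c:\mathcal F\to\mathbb R^d$ and $\psi_c:\mathcal F\to[0,\infty)$. Call $c$ active at $f$ if $\psi_c(f)>0$. Suppose that at every $f$ at most $s$ indices are active, and some active index satisfies $J_f(z_c(f))>\delta$. Then $2s(d+1)>D$.*

A landscape with few poor saddles and no poor SOSP would provide such a list. One would leave each saddle along its positive curvature and then follow the gradient flow. A method with few calls would provide a list indexed by its possible schedules. These observations lead to Theorem 3 and Corollary 3. Complete proofs are in the appendices.

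## 6. Conclusion

Second-order stationarity can guarantee near-optimality with exponentially fewer parameters than first-order stationarity. On the family (2), removing poor stationary points costs almost as much as a tabular representation, and every small smooth class without poor SOSPs has exponentially many saddles. Saddle escape therefore gives guarantees that no compact reparameterization can provide through first-order stationarity alone. We leave open whether a *randomly drawn* small class can avoid poor approximate FOSPs with high probability for each fixed MDP.

## Appendix A. Proof of Theorem 1

The function $1+a(1-\nu)\sin\theta_i$ is at least $\nu$, and all its derivatives have absolute value at most one. The first three derivatives of its logarithm are therefore bounded by $1/\nu$, $2/\nu^2$ and $6/\nu^3$. This verifies Assumption 1.

For $a\in\{\pm1\}^n$, let $V(a)=f(\sum_{i:a_i=1}\Delta_i)$, and extend $V$ multilinearly to $[-1,1]^n$. With $z_i=(1-\nu)\sin\theta_i$, we have $J_f(\theta)=V(z)+\lambda\|z\|^2$. Put $g_i=\partial_iV(z)+2\lambda z_i$. Then
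$$\partial_iJ_f=(1-\nu)g_i\cos\theta_i,\qquad \partial_i^2J_f=2\lambda(1-\nu)^2\cos^2\theta_i-g_iz_i. \tag{A.1}$$
At a $\zeta$-SOSP, $|\partial_iJ_f|\le\zeta$ and $\partial_i^2J_f\le\zeta$.

First, the policy is almost deterministic. Multiply the second identity by $|\cos\theta_i|$ and use $|g_iz_i\cos\theta_i|\le|\partial_iJ_f|$. This gives
$$2\lambda(1-\nu)^2|\cos\theta_i|^3\le2\zeta .$$
Hence $|\cos\theta_i|^3\le\nu^2$, so $\cos^2\theta_i\le\nu$ and $|z_i|\ge1-2\nu\ge1/2$. Let $\xi=\mathrm{sign}(z)$. By a union bound, the sampled vector $a$ differs from $\xi$ with probability at most $n\nu=\lambda$.

Second, $\xi$ is almost locally optimal. By (A.1), $g_iz_i\ge-\zeta$, and so $\xi_i\partial_iV(z)\ge-2\zeta-2\lambda$. Since $\partial_iV(z)=\mathbb E\,\partial_iV(a)$ and $|\partial_iV|\le1/2$, we also have $|\partial_iV(z)-\partial_iV(\xi)|\le\lambda$. Flipping coordinate $i$ of $\xi$ therefore changes $V$ by
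$$-2\xi_i\partial_iV(\xi)\le4\zeta+6\lambda\le7\lambda .$$
This flip adds $\Delta_i$ to the final word, so (2) gives $V(\xi)\ge1-7\lambda/\kappa$. Consequently,
$$J^*-J_f(\theta)\le n\lambda+\lambda+\frac{7\lambda}{\kappa}\le\frac{\delta\kappa}{4}+\frac{2\delta}{n}\le\delta.\qquad\square$$

## Appendix B. Proof of Lemma 1

**Choice of $\eta$.** If $v$ and $v'$ first differ at coordinate $i$, then
$$|\iota_v-\iota_{v'}|\ge2\cdot3^{-i}-2\sum_{r>i}3^{-r}\ge3^{-i}.$$
The $N$ numbers $\iota_v$ are thus distinct. The polynomial with coefficients $y^h$ is nonzero and has degree at most $d_h<N$, so at most $d_h$ of the tags $\omega_{v,h}$ vanish. The $(d_h+1)$-th smallest of the numbers $|\omega_{v,h}|_\infty$ is therefore a positive continuous function of $(w,y)$. Let $\eta$ be its minimum over all $h,w,y$, which is positive by compactness.

**(1)** Continuity follows from the definitions, because the largest head score is always positive. For fixed $y$, the function $C_v$ is determined by $p_v$. Hence $f_{w,y}$ depends on $w$ only through the set of targets.

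Fix $x$, and let $v$ attain $C=\min_vC_v(x)\in[0,\ell]$. Every position has a letter of cost zero for $v$, and some position of $x$ costs at least $C/\ell$. Replacing that letter lowers the minimum cost by at least $C/\ell$. By (4), the reward rises by at least $\delta C/(4\ell^2)=\kappa C$. Since $1-\phi(C)\le C$, condition (2) holds.

**(2)** Distinct targets are antipodal in some coordinate. In the head position containing that coordinate, every letter has score zero, and hence cost one, for at least one of the two targets. The functions $\chi_v\le1$ therefore have disjoint supports.

**(3)** Let $\mathcal E$ consist of the leaves with $|\omega_{v,h}|_\infty<\eta$ for some $h$. Then $|\mathcal E|\le\sum_hd_h\le2^jd$. By (4),
$$f_{w,\sigma y}(x)\le\frac\delta4+\sum_v\chi_v(x)\,\mathbf 1\{\text{all tail costs of $x$ for $v$ under $\sigma y$ are below }1\}.$$
Replacing $y$ by $\sigma y$ multiplies $\omega_{v,h}$ by $\sigma_h$. If $|\omega|_\infty\ge\eta$, a letter can cost less than one only if it has a label $\alpha$ with $\mathrm{Re}(\bar\alpha\omega)>0$. So for $v\notin\mathcal E$, the indicator equals one for at most one $\sigma$. Averaging over $\sigma$, and using part (2) and $2^{-j}\le\delta/4$, gives (5). $\square$

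## Appendix C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Equivariant maps are sections of the vector bundle $(Y\times E)/\Gamma$ over $Y/\Gamma$. The section $\Psi^0$ has exactly one zero, and that zero is transverse.

Suppose that $\Psi^1$ has no zero. Reparameterize the homotopy to be constant near $t=0$. Approximate it by a smooth homotopy that is transverse to the zero section and unchanged near $t=0$. By compactness, a close enough approximation has no zero at $t=1$ or over $\partial Y/\Gamma$. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. $\square$

**Proof of Lemma 3.** Let $\mathbb B\subset\mathbb R^d$ be a closed ball centered at zero that contains $\Theta$ in its interior. Put
$$Y=(\mathbb S^1)^{N-1}\times\prod_{h=1}^j\mathbb S^{d_h}\times\mathbb B,\qquad E=\mathbb R^{N-1}\oplus\bigoplus_{I\subseteq\{1,\dots,j\}}\mathbb R^d .$$
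Both have dimension $N-1+2^jd$.

*The group.* Let $\mathcal G$ be the automorphism group of the rooted tree, which has order $2^{N-1}$. An element $g$ is specified by signs $g_u$ at the inner nodes: it sends child $a\in\{\pm1\}$ of $u$ to child $g_ua$ of $g(u)$. Since $(g'g)_u=g'_{g(u)}g_u$, the formula
$$(gw)_{g(u)}=g_uw_u$$
defines an action on $(\mathbb S^1)^{N-1}$ and a linear action on $\mathbb R^{N-1}$. The two signs cancel in each coordinate of a target, so
$$p_{g(v)}(gw)=p_v(w). \tag{C.1}$$
The targets are distinct, so $gw=w$ forces $g$ to fix every leaf. The action on $(\mathbb S^1)^{N-1}$ is therefore free.

It follows that $\Gamma=\mathcal G\times\{\pm1\}^j$ acts freely on $Y$ by $(w,y,\theta)\mapsto(gw,\sigma y,\theta)$. On $E$, let $(g,\sigma)$ act by $g$ on $\mathbb R^{N-1}$ and by the sign $\sigma_I=\prod_{h\in I}\sigma_h$ on summand $I$.

*The equations.* Write $\bar\theta=\Pi_\Theta(\theta)$ and $\mu_v(w,\theta)=\mathbb E_{x\sim\pi_{\bar\theta}}\chi_v(x)$. Define a continuous map $\Psi^1:Y\to E$ by
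$$\Psi^1_u=\sum_{v\text{ below }u}v_{|u|+1}\,\mu_v,\qquad \Psi^1_I=2^{-j}\sum_\sigma\sigma_I\big(\theta-U(f_{w,\sigma y},\bar\theta)\big),$$
where $|u|$ is the length of $u$. By (C.1), we have $\mu_{g(v)}(gw,\theta)=\mu_v(w,\theta)$ and $f_{gw,y}=f_{w,y}$. Thus replacing $w$ by $gw$ sends $\Psi^1_u$ to coordinate $g(u)$ with sign $g_u$, and leaves each $\Psi^1_I$ unchanged. Replacing $y$ by $\sigma'y$ leaves $\Psi^1_u$ unchanged and multiplies $\Psi^1_I$ by $\sigma'_I$. Hence $\Psi^1$ is equivariant.

*The comparison map.* Split coordinates $1,\dots,d_h$ of $y^h$ into $2^{h-1}$ blocks $y^h_I\in\mathbb R^d$, indexed by the sets $I$ with $\max I=h$. Define the smooth equivariant map
$$\Psi^0_u=\mathrm{Im}\,w_u,\qquad \Psi^0_\emptyset=\theta,\qquad \Psi^0_I=y^h_I\prod_{i\in I\setminus\{h\}}y^i_0\quad(h=\max I).$$
At a zero, $w_u=\pm1$ and $\theta=0$. Induction on $h$ also gives $y^h=(\pm1,0,\dots,0)$. There are exactly $2^{N-1+j}=|\Gamma|$ zeros, so they form one orbit. At each of them, the Jacobian in the local coordinates $(\mathrm{Im}\,w_u,\theta,y^h_I)$ is diagonal with entries $\pm1$.

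*Conclusion.* Let $\Psi^t=(1-t)\Psi^0+t\Psi^1$. Its $\emptyset$-summand is $\theta-t\bar U$ for some $\bar U\in\Theta$, which is nonzero when $\theta\in\partial\mathbb B$. By Lemma 2, $\Psi^1$ has a zero.

At this zero, all Fourier coefficients of $\sigma\mapsto\theta-U(f_{w,\sigma y},\bar\theta)$ vanish. Hence $\theta=U(f_{w,\sigma y},\bar\theta)$ for every $\sigma$. In particular $\theta\in\Theta$, so $\bar\theta=\theta$.

The equations $\Psi^1_u=0$ say that the two subtrees of every inner node carry equal mass. All the $\mu_v$ are therefore equal, and their sum is at most one by Lemma 1(2). $\square$

## Appendix D. Proofs of Theorem 2 and Corollaries 1 and 2

**Proof of Theorem 2.** First let $U$ be single-valued, and take $(w,y,\theta)$ from Lemma 3. Taking expectations in (5) gives
$$2^{-j}\sum_\sigma J_{f_{w,\sigma y}}(\theta)\le n\lambda+\frac\delta2+\frac{2^jd}{N}\le\delta .$$
So some $\sigma$ gives return at most $\delta$, and $\theta$ is a fixed point for that reward.

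For set-valued $U$, we use Cellina's approximation theorem [18]. It applies to a map from a compact metric space to a compact convex subset of $\mathbb R^d$, with closed graph and nonempty convex values. For every $\varepsilon>0$, it provides a continuous single-valued map whose graph lies within $\varepsilon$ of the given graph. Apply the first part to these approximations, and pass to a convergent subsequence of the resulting pairs $(f,\theta)$ as $\varepsilon\to0$. $\square$

**Proof of Corollary 1.** For $k=2$ we have $b=1$ and $H=6\ell$, which gives part 1. In part 2, we have $n\le\ell\log_2\ell$, $\log_2S=(1+o(1))k\ell$ and $b=(1-o(1))k$. The claims follow from (1).

For the last assertion, let $\Theta$ be the probability simplex on $\mathcal X$. The policy draws $x\sim\theta$ and plays a fixed action sequence that produces $x$, with $a_i'=a_i$ in every round. Its return $\langle\theta,f\rangle+n\lambda$ is affine in $\theta$, so every FOSP has return $J^*$. The number of parameters is $q^\ell\le S$. $\square$

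**Proof of Corollary 2.** For fixed $t$, the iterate $\theta^t(f)$ is continuous in $f$. Apply Theorem 2 with $U(f,\theta)=\theta^t(f)$ on a ball containing its image. This shows that the compact set $\{f:J_f(\theta^t(f))\le\delta\}$ is nonempty.

Smoothness gives
$$J_f(\theta^{t+1})\ge J_f(\theta^t)+\frac{\|\nabla J_f(\theta^t)\|^2}{2L}.$$
These sets are therefore nested and have a common point. Summing the same inequality shows that the gradients tend to zero. $\square$

## Appendix E. Proof of Lemma 4

Let $\beta_c(f)$ be proportional to $\psi_c(f)\,[J_f(z_c(f))-\delta]_+$, normalized to have sum one. The normalizing sum is positive, so these weights are continuous. The mixture policy
$$\pi(f)=\sum_c\beta_c(f)\,\pi_{z_c(f)}$$
is continuous in $f$ and satisfies $J_f(\pi(f))>\delta$.

The vector $(\beta_c(f),\beta_c(f)z_c(f))_c$ determines $\pi(f)$ and has at most $s(d+1)$ nonzero entries. Multiply it by a Vandermonde matrix with distinct nodes and $d'=2s(d+1)$ rows. Any set of at most $d'$ columns is linearly independent, so this multiplication is injective on such sparse vectors. We obtain a continuous map $z:\mathcal F\to\mathbb R^{d'}$ that determines $\pi(f)$.

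Since $\mathcal F$ is compact, $z$ is a quotient map onto its image. Hence $\pi(f)=\widetilde\pi_{z(f)}$ for a continuous map $\widetilde\pi$ on $z(\mathcal F)$. Extend $\widetilde\pi$ coordinatewise to a ball containing $z(\mathcal F)$ by Tietze's theorem, and project onto the simplex of distributions on action sequences. The result is a continuous class with $d'$ parameters.

For this class, every fixed point of $U(f,\theta)=z(f)$ has return greater than $\delta$. Theorem 2 forces $d'>D$. $\square$

## Appendix F. Proofs of Theorem 3 and Corollary 3

**Proof of Theorem 3.** In the periodic case, compactness and distance refer to the torus, and flows are lifted to $\mathbb R^d$. Let $Z_f$ be the set of poor points with $\nabla\Phi_f=0$, and put $Z=\{(f,\theta):\theta\in Z_f\}$. Returns are uniformly bounded, so $Z$ is compact by Assumption 2.

Suppose that no $Z_f$ contains an exact SOSP. If the cardinalities $|Z_f|$ have no finite bound, we are done. Otherwise let $K=\max_f|Z_f|$. We construct a list as in Lemma 4.

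*Step 1: continuous escape moves.* Let $P_f(\theta)$ be the positive part of the symmetric matrix $\nabla^2\Phi_f(\theta)$. It is continuous in $(f,\theta)$, and $\mathrm{tr}\,P_f(\theta)^3$ is bounded away from zero on $Z$. For the standard basis vectors $\mathbf e_i$, define
$$X_i(f,\theta)=\theta+\varepsilon P_f(\theta)\mathbf e_i .$$
Taylor's formula gives, uniformly on $Z$,
$$\sum_{i=1}^d\big[\Phi_f(X_i(f,\theta))-\Phi_f(\theta)\big]=\frac{\varepsilon^2}{2}\,\mathrm{tr}\,P_f(\theta)^3+o(\varepsilon^2).$$
Fix $\varepsilon>0$ so that this sum is positive on $Z$. By continuity and compactness, there is $r>0$ such that
$$\max_i\Phi_f(X_i(f,\theta'))>\Phi_f(\theta)\quad\text{whenever }(f,\theta)\in Z\text{ and }\mathrm{dist}(\theta,\theta')\le r. \tag{F.1}$$

*Step 2: few active cells.* The parameter space has covering dimension $d$. The compact set $\bigcup_fZ_f$ therefore has a finite cover by nonempty closed subsets $W$ of diameter at most $r$, with each point in at most $d+1$ of them. Choose $\theta_W\in W$.

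The sets $\mathcal F_W=\{f:Z_f\cap W\ne\emptyset\}$ are compact, and each $f$ lies in at most $K(d+1)$ of them. Finitely many compact sets with empty intersection still have empty intersection after a small enlargement. Hence, for small $r'>0$, at most $K(d+1)$ of the continuous functions
$$\psi_W(f)=[r'-\mathrm{dist}(f,\mathcal F_W)]_+$$
are positive at any $f$.

*Step 3: the list.* For each pair $(W,i)$, run the gradient ascent flow of $\Phi_f$ from $X_i(f,\theta_W)$, and use $\psi_W$ to determine whether it is active. Add one flow from $\theta^0$ that is always active. At most $s=Kd(d+1)+1$ flows are active at any $f$.

Superlevel sets of $\Phi_f$ are compact. Each flow therefore exists for all positive times and has a stationary limit point. At any fixed time, it depends continuously on $f$.

For every $f$, some active flow eventually has $\Phi_f>\delta$. If $Z_f$ is empty, this holds for the flow from $\theta^0$, since otherwise its limit points would lie in $Z_f$. If $Z_f$ is nonempty, let $\theta$ maximize $\Phi_f$ on $Z_f$, and choose $W\ni\theta$. By (F.1), one of the active flows $(W,i)$ starts above $\Phi_f(\theta)$. Its stationary limit points cannot lie in $Z_f$, so their value exceeds $\delta$.

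The set of $f$ for which some active flow has $\Phi_f>\delta$ at time $t$ is open and increases with $t$. By compactness, one time $t$ works for all $f$. Take the flow positions at that time as the maps $z_c$. Since $J_f\ge\Phi_f$, Lemma 4 gives
$$D<2(d+1)\big(Kd(d+1)+1\big)\le2(K+1)(d+1)^3.\qquad\square$$

**Proof of Corollary 3.** A schedule specifies the stopping time and the times and types of the calls. There are at most $(T+1)(BT+1)^Q\le(BT+1)^{Q+1}$ schedules with at most $Q$ calls. The output of each fixed schedule is continuous in $f$. Apply Lemma 4 with all schedules active. $\square$
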